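# Exact Throughput and Heavy-Traffic Delay of a Two-Direction Signal-Free Intersection with Bounded Overtaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Jin analyzed a queuing model of a signal-free intersection with Poisson arrivals under the first-come-first-serve rule. We determine how far throughput and delay can be improved if each vehicle may be overtaken at most $k$ times. Our lower bounds cover controllers that know all future arrivals. For two directions, the time lost to switch-overs at capacity can be divided by exactly $k+1$. At loads between $1/2$ and $1$, we give the optimal average delay up to an additive $O(k+1)$. We also find its exact heavy-traffic limit when $k$ grows inversely with the spare capacity. One simple online policy attains these bounds. For more directions, all mutually conflicting, we characterize the capacity loss to first order as $k\to\infty$. The constant is explicit for equal demands, and for three demands within a factor of two of each other.

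## 1 Introduction

At a signal-free intersection, a road-side unit chooses the order in which autonomous vehicles cross. Consecutive vehicles need a longer headway when they come from different directions. The first-come-first-serve (FCFS) rule is fair, but it pays this switch-over cost often. Clearing one direction before turning to the other pays it rarely, but lets a waiting vehicle be overtaken without limit.

This paper quantifies the trade-off in the model of Dai and Jin [1]. We call a schedule *$k$-fair* if no vehicle is overtaken by more than $k$ later arrivals, so that FCFS is the case $k=0$. We ask for the best throughput and delay among all $k$-fair schedules.

Dai and Jin gave a sufficient stability condition and a delay upper bound for FCFS, and left optimal control as future work. The closest later work is by Cheng, Tang, Yang and Jin [2]. They found sharp stability conditions and delay bounds for FCFS and for the min-switchover policy, which correspond to $k=0$ and $k=\infty$. Polling models of intersections appear in [3, 4], and [4] compares the fairness of particular policies numerically.

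Limits on position shifts come from runway scheduling [5]. For a given input, minimizing switch-overs under our constraint is a changeover problem with deadlines [6, 7], and we claim no novelty for greedy batching of two products. Reversed in time, it is the reordering buffer problem [8], whose stochastic version has been studied through competitive ratios [9]. Two queues with switch-overs and no fairness constraint have been analyzed in heavy traffic in [10, 11]. To our knowledge, these works do not determine the optimal capacity or delay for $0<k<\infty$.

Our lower bounds rest on constraints that hold on every sample path. A renewal sequence of vehicles with alternating directions must cross in order. Moreover, the imbalance between the directions served is confined to a corridor whose width depends on $k$ and on the backlog. We combine these facts with Kingman's second-moment method [12] and with the averaging idea of [10].

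We make three contributions. First, for two directions and every $k$, we obtain the exact stability region and, at loads of at least $1/2$, the optimal delay up to an error independent of the load. Second, we obtain the heavy-traffic curve of optimal delay against $k$. Third, we extend the throughput result to more directions, asymptotically in $k$.

Section 2 gives the model. Section 3 states and proves the results. Section 4 evaluates them for the parameters of [1], and Section 5 concludes.

## 2 Modeling and formulation

Vehicles $1,2,\dots$ arrive at an initially empty intersection at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$. Their directions are independent and identically distributed (IID), and independent of the arrival times. Until Section 3.3 there are two directions, with probabilities $p\in(0,1)$ and $q=1-p$.

A *schedule* gives vehicle $i$ a position $\pi(i)$ in the crossing order. It admits the vehicle in position $n$ to the crossing zone at time $e_n$. We require $e_{\pi(i)}\ge a_i$, and vehicles of the same direction keep their order.

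Position $n$ is a *switch* if its direction differs from that of position $n-1$. A *run* is a maximal stretch of positions with one direction. As in [1], the cooldown constraint is
$$e_n-e_{n-1}\ge\theta+\delta\,\mathbf 1\{n\text{ is a switch}\},$$
where $\theta=\theta_1>0$ and $\delta=\theta_2-\theta_1>0$ in the notation of that paper. Crossing times do not enter this constraint and so do not affect delay.

A schedule may be randomized and may depend on the entire arrival sequence. It is *online* if it uses only past arrivals.

Vehicle $j$ *overtakes* vehicle $i$ if $j>i$ and $\pi(j)<\pi(i)$. A schedule is $k$-fair if and only if
$$\pi(i)\le i+k\quad\text{for all }i.\tag{1}$$
Necessity is clear. Conversely, suppose $i$ is overtaken $k+1$ times, and let $g\le i$ be the oldest vehicle remaining just before $i$ is admitted. Then $g-1$ earlier and at least $k+1$ later vehicles precede $g$, which violates (1).

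The average delay is
$$D=\limsup_{n\to\infty}\frac1n\sum_{i\le n}E[e_{\pi(i)}-a_i].$$
Put $d_n=e_n-a_n$, which is nonnegative. Any $n$ positions have admission times summing to at least $e_1+\dots+e_n$, and the same holds for arrival times. With (1), this gives
$$\sum_{r\le n}d_r\le\sum_{i\le n}(e_{\pi(i)}-a_i)\le\sum_{r\le n+k}d_r .$$
Hence $D=\limsup n^{-1}\sum_{r\le n}Ed_r$ for every $k$-fair schedule. The first inequality does not need fairness.

Our upper bounds use the following online $k$-fair version of the min-switchover policy, denoted $\mathrm{MS}(k)$. Vehicle 1 is admitted on arrival. At time $e_{n-1}+\theta$, consider the next vehicle of the direction just served.

- If it has not arrived, position $n$ is *starved*.
- If it has arrived but would be the $(k+1)$-th to overtake some vehicle, position $n$ is *blocked*.
- Otherwise it is admitted immediately.

A starved or blocked position goes to the oldest remaining vehicle, at the earliest feasible time. We also count position 1 as starved.

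## 3 Throughput and delay

A schedule is *stable* if $D<\infty$. Let $D_k^*$ be the infimum of $D$ over all $k$-fair schedules, and let $D_k^{\rm MS}$ be the delay of $\mathrm{MS}(k)$. In Sections 3.1 and 3.2, $c$ and $C$ denote positive constants that depend only on $p,\theta,\delta$. The value of $C$ may change between lines.

### 3.1 A given overtaking limit

**Theorem 1.** *Consider two directions and an integer $k\ge0$, and define the load*
$$\rho_k=\lambda\Big(\theta+\frac{2pq\,\delta}{k+1}\Big).$$
*If $\rho_k\ge1$, no $k$-fair schedule is stable. If $\rho_k<1$, then $\mathrm{MS}(k)$ is stable. Furthermore, if $1/2\le\rho_k<1$, then*
$$\widehat D_k-C(k+1)\le D_k^*\le D_k^{\rm MS}\le\widehat D_k+C(k+1),$$
*where*
$$\widehat D_k=\frac{1+(1-\lambda\theta)^2\big(\frac1{pq}-3\big)}{2\lambda(1-\rho_k)}.$$

Thus allowing each vehicle to be overtaken once halves the switch-over loss of FCFS, and knowledge of the future cannot reduce it further.

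The idea of the proof is to find a sequence of vehicles that no $k$-fair schedule can reorder. These vehicles cut the input into IID cycles, and the delay is trapped between two maxima of a random walk.

*Proof.* **Step 1: markers.** Let $\nu(i)$ be the $(k+1)$-th vehicle after $i$ whose direction differs from that of $i$. The map $\nu$ is nondecreasing on each direction. Define *markers* by $h_0=1$ and $h_{j+1}=\nu(h_j)$. They alternate in direction and are at least $k+1$ apart.

In a $k$-fair schedule $h_j$ precedes $h_{j+1}$, since otherwise it is overtaken $k+1$ times. Hence all vehicles up to $h_j$, and $k$ further ones, precede $h_{j+1}$. Therefore
$$h_j+k+1\le\pi(h_{j+1})\le h_{j+1}+k.\tag{2}$$

Let $H(r,n)$ count the markers with index in $(r,n]$, and let $S(r,n)$ count the switches in $(r,n]$. By (2), all these markers except possibly the first and the last have positions in $(r,n]$. So every $k$-fair schedule satisfies
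$$S(r,n)\ge H(r,n)-3.\tag{3}$$

Under $\mathrm{MS}(k)$, if $(r,n]$ contains no starved position, then
$$S(r,n)\le H(r,n)+3.\tag{4}$$
Indeed, every switch in $(r,n]$ is then blocked. A blocked position $l$ admits vehicle $g=l-k$ and refuses $\nu(g)$. The $S$ switches thus admit vehicles $g_1,\ g_2=\nu(g_1),\dots,g_S$, all in $(r-k,n]$.

Assume $S\ge3$, and let $h_j$ be the last marker with $h_j\le g_1$. It has the direction of $g_1$ or of $g_2$, so monotonicity gives $h_{j+i}\le g_{i+2}$. Hence $(g_1,g_S]$ contains at least $S-2$ markers. At most one of them lies in $(r-k,r]$, which proves (4).

**Step 2: cycles.** Cycle $j$ consists of the vehicles in $(h_{2j-2},h_{2j}]$. Put
$$N_j=h_{2j}-h_{2j-2},\quad T_j=a_{h_{2j}}-a_{h_{2j-2}},\quad U_j=\theta N_j+2\delta,\quad X_j=U_j-T_j.$$
The pairs $(N_j,T_j)$ are IID, and we extend the sequence to all $j\in\mathbb Z$.

The variable $N$ is a sum of $2k+2$ independent geometric variables, half with mean $1/p$ and half with mean $1/q$. Given $N$, the variable $T$ is a sum of $N$ exponentials of rate $\lambda$. Consequently,
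$$EN=\frac{k+1}{pq},\qquad \operatorname{Var}N=\Big(\frac1{pq}-3\Big)EN,\qquad \Delta:=-EX=\frac{(1-\rho_k)EN}{\lambda}.$$
Also $\operatorname{Var}X=\lambda^{-2}EN+(\lambda^{-1}-\theta)^2\operatorname{Var}N$. For $\Delta>0$ it follows that
$$\frac{EX^2}{2\Delta}=\widehat D_k+\frac\Delta2.\tag{5}$$

If $\rho_k\ge1/2$, then $\lambda\ge1/(2\theta+2\delta)$. The same decomposition into $2k+2$ independent terms then gives
$$Ee^{2c(U+T)}\le e^{C(k+1)},\qquad E(U+T)^4\le C(k+1)^4.\tag{6}$$

Set $\xi_j=U_{j-1}+U_j$, and define the stationary sequences
$$W_j=\sup_{l\le j}(X_{l+1}+\dots+X_j),\qquad Y_j=\sup_{l\le j}(\xi_l+X_{l+1}+\dots+X_j).$$
Then $W_j\le Y_j$. Both have exponential tails if $\Delta>0$, and $W_j=\infty$ almost surely if $\Delta\le0$.

**Step 3: lower bound.** Let $n$ lie in cycle $j$, and let $1\le i\le j$. Apply (3) with $r=h_{2i-2}$, and use $e_r\ge a_r$ and $a_n\le a_{h_{2j}}$. This yields
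$$d_n\ge X_i+\dots+X_{j-1}-T_j-3\delta.$$
Maximize over $j-J\le i\le j$ for a fixed $J$. The maximum of the sums is independent of $N_j$. Apply the ergodic theorem and Fatou's lemma, and let $J\to\infty$, to get
$$D_k^*\ge EW-\frac{E[NT]}{EN}-3\delta.\tag{7}$$
This proves instability for $\rho_k\ge1$.

**Step 4: upper bound.** Consider $\mathrm{MS}(k)$ with $\rho_k<1$. Let $n$ lie in cycle $j$. Let the last starved position $r\le n$ lie in cycle $i$, with $i=1$ if $r=1$.

By (2), the markers $h_{2i+1}$ and $h_{2i+2}$ are admitted after position $r$. They have different directions, so the vehicle that was missing at position $r$ has index at most $h_{2i+2}$. Thus $e_r\le a_{h_{2i+2}}+\delta$, and (4) gives
$$e_n\le a_{h_{2i+2}}+U_i+\dots+U_j+4\delta.$$
Subtract $a_n\ge a_{h_{2j-2}}$. For $i\le j-2$, take $l=i+1$ in the definition of $Y_{j-1}$. For $i\ge j-1$, use $Y_{j-1}\ge U_{j-1}$. In both cases,
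$$d_n\le V_j:=Y_{j-1}+U_j+T_j+T_{j+1}+4\delta.$$
The ergodic theorem now gives
$$\limsup_{n\to\infty}\frac1n\sum_{r\le n}Ed_r^{\,s}\le\frac{E[N_jV_j^s]}{EN},\qquad s=1,2.\tag{8}$$
We may take expectations here because the averages are dominated by the uniformly integrable sequence $n^{-1}\sum_{j\le n}N_jV_j^s$.

This proves stability. For $\rho_k\ge1/2$, (6)–(8) also give
$$EW-C(k+1)\le D_k^*\le D_k^{\rm MS}\le EY+C(k+1).\tag{9}$$

**Step 5: the two means.** Assume $1/2\le\rho_k<1$. We have $W_j=\max(W_{j-1}+X_j,0)$ and $Y_j=\max(Y_{j-1}+X_j,\xi_j)$. The corrections
$$I_j=W_j-W_{j-1}-X_j,\qquad I_j'=Y_j-Y_{j-1}-X_j$$
are nonnegative and have mean $\Delta$.

Let $\varphi(x)=e^{-cx}$ for $x\ge0$ and $\varphi(x)=1-cx$ for $x<0$. Write $W=W_{j-1}$ and $X=X_j$. Since $\varphi(W+X)=\varphi(W_j)+cI_j$ and $E[\varphi'(W)X]\ge0$,
$$c\Delta\ge E[\varphi(W+X)-\varphi(W)-\varphi'(W)X].$$
The integrand is nonnegative by convexity. On $\{X\ge2\delta\}$ it is at least $e^{-cW}(e^{-2c\delta}-1+2c\delta)$. This event has probability at least $(pq)^{k+1}(1-e^{-\lambda\theta})^{2k+2}$. Therefore
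$$Ee^{-cW}\le e^{C(k+1)}\Delta.\tag{10}$$

Put $L=\xi_j+T_{j-1}+T_j$, which is independent of $W_{j-2}$. Since $Y_{j-1}\ge W_{j-1}\ge W_{j-2}+X_{j-1}$, both corrections are at most $(L-W_{j-2})^+$. If $R$ is either of them and $x>0$, then
$$E[LR]\le x\Delta+E[(L-x)^+(L-W_{j-2})^+]\le x\Delta+c^{-2}e^{-cx}\,Ee^{2cL}\,Ee^{-cW}.$$
Take $x$ to be a large multiple of $k+1$. By (6) and (10), $E[LR]\le C(k+1)\Delta$.

Finally, squaring the two recursions gives
$$2\Delta\,EW=EX^2-EI_j^2\ge EX^2-E[LI_j],$$
$$2\Delta\,EY=EX^2+E[2\xi_jI_j'-I_j'^2]\le EX^2+2E[LI_j'].$$
Together with (5), (9) and $\Delta\le C(k+1)$, these prove the theorem. $\square$

### 3.2 A growing overtaking limit

Let $\varepsilon=1-\lambda\theta$ be the spare capacity without switch-overs, and put $\alpha=4pq\delta/\theta$. By Theorem 1, stability requires $\varepsilon(k+1)>(1-\varepsilon)\alpha/2$. If $\varepsilon k$ tends to a finite limit above $\alpha/2$, the error term in that theorem has the same order as the main term. The next theorem resolves this regime.

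For $\kappa\in(\alpha/2,\infty]$ and $v>0$, define
$$w(v)=\min(pv,q\kappa)+\min(qv,p\kappa),\qquad f(v)=\exp\Big(-2v+\alpha\int_1^v\frac{du}{w(u)}\Big),$$
and let
$$F(\kappa)=\frac{\int_0^\infty vf(v)\,dv}{\int_0^\infty f(v)\,dv}.$$

**Theorem 2.** *Consider two directions with $p,\theta,\delta$ fixed. Let $\varepsilon\downarrow0$ and $\varepsilon k\to\kappa\in(\alpha/2,\infty]$, where $k=\infty$ is allowed. Then*
$$\varepsilon D_k^*\to\theta F(\kappa).$$
*If $\kappa<\infty$, then $\varepsilon D_k^{\rm MS}$ has the same limit.*

The endpoint $F(\infty)=(1+\alpha)/2$ is the classical value for exhaustive polling (see [10]).

In the proof, $w(v)/\varepsilon$ is the width of the corridor available to a schedule whose backlog is $v/\varepsilon$ vehicles. The width forces a minimum switching rate, which decreases with the backlog. This permits a pathwise comparison with a diffusion, even for schedules that anticipate arrivals.

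*Proof.* Choose the time unit so that $\theta=1$.

**Step 1: the corridor.** Let $u_n$ be the number of direction-1 vehicles in the first $n$ positions, minus their number among the first $n$ arrivals. If position $n$ serves direction 1, then $u_n-u_{n-1}$ is the indicator that *vehicle* $n$ has direction 2. If it serves direction 2, then $u_{n-1}-u_n$ is the indicator that vehicle $n$ has direction 1.

Let $A_n^i$ count the direction-$i$ arrivals during $(a_n,a_n+d_n]$. Let $Q_n^i$ count the direction-$i$ vehicles with index in $(n-k,n]$. Admitted vehicles must have arrived, and by (1) the first $n$ positions contain all vehicles up to $n-k$. Hence
$$-\min(A_n^2,Q_n^1)\le u_n\le\min(A_n^1,Q_n^2).\tag{11}$$
When $\kappa=\infty$ we discard the bounds involving $Q$.

Under $\mathrm{MS}(k)$, a direction-1 run can end at $n$ only if the right inequality is an equality. Indeed, $u_n=A_n^1$ if position $n+1$ is starved, and $u_n=Q_n^2$ if it is blocked. Likewise, direction-2 runs end at the left bound.

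**Step 2: switching rates.** Fix $\tau>0$ and a starting position $n_0$, with $n_0\ge k$ if $\kappa<\infty$. For $t\in[0,\tau]$ put $n(t)=n_0+\lfloor t/\varepsilon^2\rfloor$ and
$$z(t)=\varepsilon d_{n(t)},\qquad B_\varepsilon(t)=\varepsilon\sum_{n_0<n\le n(t)}\big(1-(a_n-a_{n-1})\big).$$

For $n_0\le n\le n(\tau)$, consider all index intervals $(n,n+x]$ and time intervals $(a_n,a_n+x]$. If $\kappa<\infty$, consider also the index interval $(n-k,n]$, with $x=k$. Chernoff's bound and a union bound show that, with probability tending to one, the two direction counts in all these intervals are within $\varepsilon^{1/4}(x+1/\varepsilon)$ of $px$ and $qx$.

We work on this event. The errors below are uniform in $n_0$, in the schedule, and in $v$ over compact subsets of $(0,\infty)$.

Suppose $z\le v$ on $[s,t]$. By (11), $u$ stays in an interval of length $(w(v)+o(1))/\varepsilon$. A direction-1 run therefore occupies at most $(w(v)+o(1))/(q\varepsilon)$ positions of this window, and a direction-2 run at most $(w(v)+o(1))/(p\varepsilon)$. The number of switches is thus at least
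$$\frac{2pq\,(t-s)}{\varepsilon\,(w(v)+o(1))}-O(1).$$
Each switch adds $\varepsilon\delta$ to $z$. With $b(v)=\alpha/(2w(v))$, every $k$-fair schedule satisfies
$$z\le v\text{ on }[s,t]\ \Longrightarrow\ z(t)-z(s)\ge B_\varepsilon(t)-B_\varepsilon(s)+b(v)(t-s)-o(1).\tag{12}$$

Now consider $\mathrm{MS}(k)$ with $\kappa<\infty$, and suppose $z\ge v$ on $[s,t]$. Every complete run crosses the corridor, so it changes $u$ by at least $(w(v)-o(1))/\varepsilon$. This reverses the bounds on run lengths.

No time is lost beyond the cooldowns. Indeed, if $e_n$ exceeds its cooldown bound, it is the arrival time of the oldest remaining vehicle, and then $d_n=0$. So $\mathrm{MS}(k)$ satisfies
$$z\ge v\text{ on }[s,t]\ \Longrightarrow\ z(t)-z(s)\le B_\varepsilon(t)-B_\varepsilon(s)+b(v)(t-s)+o(1).\tag{13}$$

**Step 3: the comparison process.** By Donsker's theorem, on an enlarged probability space there is a standard Brownian motion $B$ such that $\sup_{t\le\tau}|B_\varepsilon(t)-B(t)+t|\to0$ in probability.

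Fix $\eta>0$, and let $Z$ solve $dZ=(b(Z)-1)\,dt+dB$ on $[\eta,\infty)$, with reflection at $\eta$. The drift is bounded, Lipschitz and nonincreasing, and its limit at infinity is negative. By the standard theory of one-dimensional diffusions, the stationary density is proportional to $f$ on $[\eta,\infty)$. From every starting point, $EZ(\tau)$ converges to the stationary mean as $\tau\to\infty$. That mean tends to $F(\kappa)$ as $\eta\to0$.

Cut $[0,\tau]$ into pieces on which $Z$ oscillates by at most $\eta$. The number of pieces and the maximum of $Z$ have laws that do not depend on $\varepsilon$ or $n_0$. The errors in (12) and (13), summed over the pieces, therefore vanish in probability.

**Step 4: lower bound.** Take $Z(0)=\eta$, and suppose $Z(\tau)-z(\tau)>3\eta$. Let $s=\sup\{t\le\tau:Z(t)-z(t)\le2\eta\}$. Downward jumps of $z$ are no larger than those of $B_\varepsilon$, so $Z(s)-z(s)\le2\eta+o(1)$.

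On $[s,\tau]$ we have $Z\ge z+2\eta\ge2\eta$, so $Z$ is not reflected. On each piece within $[s,\tau]$, apply (12) with $v=\min Z$. Since $b(v)\ge b(Z)$ there, summing gives
$$Z(\tau)-z(\tau)\le Z(s)-z(s)+o(1)\le2\eta+o(1).$$
The supposed event thus has vanishing probability. Hence $Ez(\tau)\ge EZ(\tau)-3\eta-o(1)$, uniformly in $n_0$ and in the schedule.

Average over $n_0$, and let $\varepsilon\to0$, $\tau\to\infty$ and $\eta\to0$ in this order. We obtain $\liminf\varepsilon D_k^*\ge F(\kappa)$.

**Step 5: upper bound.** Let $\kappa<\infty$ and use $\mathrm{MS}(k)$. We first bound a second moment. Here $\Delta\to\kappa/(pq)-2\delta>0$, and
$$Y_0\le\sup_{l\ge0}\sum_{-l<i\le0}\Big(X_i+\frac\Delta2\Big)+\sup_{l\ge0}\Big(\xi_{-l}-\frac{l\Delta}2\Big).$$

The decomposition of a cycle into independent terms gives $Ee^{s(X+\Delta)}\le e^{Cs^2(k+1)}$ for $0\le s\le c$. So $Ee^{s(X+\Delta/2)}\le1$ when $s$ is a small multiple of $\varepsilon$. By the maximal inequality for supermartingales, the first supremum exceeds $x$ with probability at most $e^{-sx}$. By (6) and a union bound, the second exceeds $x$ with probability $O(e^{C(k+1)-cx})$.

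Thus $EY^2=O(\varepsilon^{-2})$. By (6) and (8), there is an $M<\infty$ such that, for all small $\varepsilon$,
$$\limsup_{n\to\infty}\frac1n\sum_{r\le n}E(\varepsilon d_r)^2\le M.\tag{14}$$

Now take $Z(0)=K>\eta$. Suppose $z(0)\le K$ and $z(\tau)-Z(\tau)>3\eta$, and let $s=\sup\{t\le\tau:z(t)-Z(t)\le2\eta\}$. Upward jumps of $z$ are at most $\varepsilon(1+\delta)$. On each piece within $[s,\tau]$, apply (13) with $v=\max Z$. Reflection only increases $Z$, so summing gives $z(\tau)-Z(\tau)\le2\eta+o(1)$. This event too has vanishing probability.

Average over $n_0$, and use (14) with the Chebyshev and Cauchy–Schwarz inequalities:
$$\varepsilon D_k^{\rm MS}\le EZ(\tau)+3\eta+\sqrt{M\big(M/K^2+o(1)\big)}.$$
Let $\varepsilon\to0$, $\tau\to\infty$, $K\to\infty$ and $\eta\to0$ in this order. Then $\limsup\varepsilon D_k^{\rm MS}\le F(\kappa)$.

For $\kappa=\infty$, we have $D_k^*\le D^*_{\lfloor\kappa'/\varepsilon\rfloor}$ eventually, for every finite $\kappa'$. Dominated convergence gives $F(\kappa')\to F(\infty)$, which completes the proof. $\square$

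### 3.3 More than two directions

Suppose there are $m\ge2$ directions with positive probabilities $\mathbf p=(p_1,\dots,p_m)$, and every change of direction costs $\delta$. The controller must now also choose which direction to serve next.

A word $c_1\cdots c_n$ of directions acts on a sequence of directions through $n$ *visits*. Visit $j$ deletes the longest prefix consisting only of $c_j$. Let $M_n$ be the largest expected number of terms that a word of length $n$ deletes from an IID sequence with law $\mathbf p$. This is a variant of the common supersequence problem for random strings [13]. Put
$$G=\Big(\sum_i\sqrt{p_i(1-p_i)}\Big)^2,\qquad \gamma_{\rm cyc}=\frac m2\Big(1-\sum_ip_i^2\Big).$$

**Theorem 3.** *For each $k$ there is a number $s_k$ with the following property. Some online $k$-fair schedule is stable if $\lambda(\theta+\delta s_k)<1$, and no $k$-fair schedule is stable if $\lambda(\theta+\delta s_k)>1$. The limit $\gamma=\lim n/M_n$ exists, and:*

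1. *$(k+1)s_k\le\gamma$ for all $k$, and $(k+1)s_k\to\gamma$ as $k\to\infty$.*
2. *$n/(M_n+1)\le\gamma\le(n+m)/(M_n+1)$ for all $n$, and $G/2\le\gamma\le\min(G,\gamma_{\rm cyc})$.*
3. *If all $p_i$ are equal, then $\gamma=(m-1)/2$. If $m=3$ and $\max p_i\le2\min p_i$, then $\gamma=3(p_1p_2+p_1p_3+p_2p_3)$.*

The weights in $G$ are those of the square-root rule for polling tables [14]. The main step of the proof reverses time, which splits the problem into $k+1$ independent copies of the deletion process.

*Proof.* **Step 1: capacity.** Let $R_n$ be the least number of runs in a $k$-fair order of vehicles $1,\dots,n$. Orders of consecutive blocks can be concatenated, so $ER_n/n$ converges by subadditivity. Call the limit $s_k$.

If $\lambda(\theta+\delta s_k)<1$, choose $n$ with $\theta n+\delta ER_n<n/\lambda$. Wait until each block of $n$ vehicles has arrived, and admit it in an optimal order. The blocks are IID, with bounded work and negative drift, so the delay is finite.

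Conversely, (1) gives $e_{n+k}\ge\theta(n-1)+\delta(R_n-1)$. If $\lambda(\theta+\delta s_k)>1$, then $Ed_n$ grows linearly.

**Step 2: time reversal.** Fill the positions of a finite order from last to first. By (1), position $r$ may receive any unused vehicle with index at least $r-k$. Except at the very end, the candidates form a buffer of $k+1$ slots, and each removal reads one new vehicle into the freed slot. The order within each direction can be restored without violating (1), so only directions matter.

Let a visit to direction $i$ remove vehicles of direction $i$ until the buffer has none. From a given buffer, the visits $c_1,\dots,c_n$ remove at least as many vehicles of each direction as any $n$ runs with these directions. This follows by induction, since a procedure that has removed more has also read further.

The slot to be refilled is chosen from the past. We may therefore give each slot its own independent IID supply. Under a fixed word, the number of removals is then a sum of $k+1$ independent deletion counts. Each comes from a sequence with a given first term and an IID remainder.

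For a word of length $n$, each count has mean at most $M_n+1$ and exponential tails. For the word $12\cdots m$ followed by a word attaining $M_n$, each count has mean at least $M_n+1$. This is because the prefix deletes the first term, and extra early deletions never reduce the total. Repeating this word and applying the martingale law of large numbers gives
$$(k+1)s_k\le\frac{n+m}{M_n+1}.\tag{15}$$

Next fix $n$ and $\eta>0$, and cut the input into segments of $\ell=\lceil(k+1)(M_n+1+\eta)\rceil$ vehicles. Call a segment *hard* if, starting at its beginning, no buffer content and no word of length $n$ produce $\ell$ removals. This property depends only on the segment.

There are at most $(k+2)^mm^n$ choices of content and word. By Chernoff's bound, a segment is hard with probability tending to one as $k\to\infty$. Every order makes at least $n$ switches while it reads a hard segment. Letting $\eta\to0$, we get
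$$\liminf_{k\to\infty}(k+1)s_k\ge\frac n{M_n+1}.\tag{16}$$
Since $M_n\ge\lfloor n/m\rfloor$, (15) and (16) prove that $\gamma$ exists. They also prove part 1 and the first half of part 2.

**Step 3: explicit bounds.** Under the cyclic word, a term $i'$ following a term $i$ costs $(i'-i)\bmod m$ visits. Exchanging $i$ and $i'$ shows that the mean cost is $\gamma_{\rm cyc}$. Under a random word with IID letters of law $\zeta_i=\sqrt{p_i(1-p_i)/G}$, the mean cost is $\sum_ip_i(1-p_i)/\zeta_i=G$. The law of large numbers and Fatou's lemma give $\gamma\le\min(G,\gamma_{\rm cyc})$.

For the lower bound, fix a word of length $n$, and let $x$ be the law of the first undeleted term. A visit to $i$ deletes $t=x_i/(1-p_i)$ terms in expectation. It replaces $x$ by $x'=x+t(\mathbf p-\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$-th unit vector.

Let $\Lambda$ be the sum of all the $t$. Since $x$ stays bounded, the visits to $i$ contribute $p_i\Lambda+O(1)$ to it. Put $\sigma=t\sqrt{(1-p_i)/p_i}$ for a visit to $i$, so that $\sum\sigma=\Lambda\sqrt G+O(1)$.

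With $\Phi(x)=\sum_i(x_i-\zeta_i)^2/p_i$ and $r=2/\sqrt G$, expansion gives
$$\Phi(x')-\Phi(x)=r\sigma-\sigma^2\le r^2-r\sigma.$$
Summing yields $\sum\sigma\le rn+O(1)$, and hence $\Lambda\le2n/G+O(1)$. Thus $\gamma\ge G/2$. For equal probabilities, $G/2=\gamma_{\rm cyc}=(m-1)/2$.

**Step 4: three directions.** Here $\gamma_{\rm cyc}=3(p_1p_2+p_1p_3+p_2p_3)$. We may assume that consecutive letters of the word differ. Call visit $j$ a *reversal* if $c_j=c_{j-2}$, and let $y_j$ be the value of $x_{c_j}$ just before visit $j$.

After a visit to 1, with 2 planned next, define
$$\Psi_{12}(x)=x_2(1+p_3+2p_1)+x_3(2+p_1+2p_2).$$
Define $\Psi$ for the other ordered pairs by permuting labels. For $x_1=0$, and $x'$ obtained by visiting 2, expansion gives
$$\Psi_{12}(x)-\Psi_{23}(x')=1-\gamma_{\rm cyc}t,\qquad \Psi_{12}(x)-\Psi_{13}(x)=3(1-p_1)x_3-2p_3-p_2.$$

Always plan the direction that differs from the last two, and change the plan just before each reversal. Telescoping gives
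$$\gamma_{\rm cyc}\Lambda=n+\sum_{\text{reversals }j}g_j+O(1),$$
where a reversal with $(c_{j-2},c_{j-1},c_j)=(3,1,3)$ has $g_j=3p_3y_{j-1}-2p_3-p_2$.

Suppose $j\ge5$ and $g_j>0$, with these labels. Then $p_3>p_2$. If $c_{j-3}=1$, then $y_{j-1}\le p_1/(p_1+p_2)\le2/3$, which is impossible. So $c_{j-3}=2$ and $y_{j-1}=1-y_{j-2}\,p_2/(1-p_3)$.

Write $y_{j-2}=y\,p_3/(1-p_2)$ and $P=(1-p_2)(1-p_3)$. Then
$$g_j=p_3-p_2-\frac{3p_2p_3^2\,y}{P},\qquad\text{so}\qquad y<\frac{(p_3-p_2)P}{3p_2p_3^2}\le1.$$
The last inequality uses $P\le3p_2(2p_2+p_3)$ and $p_3\le2p_2$.

If $c_{j-4}=1$, then $y_{j-2}\ge1-p_1/(1-p_2)$, which means $y\ge1$. Hence $c_{j-4}=3$. Visit $j-2$ is then a reversal with $y_{j-3}=y$ and $g_{j-2}=3p_3y-2p_3-p_1$. Since $P-p_2p_3=p_1$,
$$g_j+g_{j-2}=-1+\frac{3p_1p_3\,y}{P}<-1+\frac{p_1}{p_2}\Big(1-\frac{p_2}{p_3}\Big)\le0.$$

Each positive term with $j\ge5$ is thus offset by its own negative term. So $\gamma_{\rm cyc}\Lambda\le n+O(1)$, and $\gamma=\gamma_{\rm cyc}$. $\square$

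## 4 Numerical illustration

We evaluate the formulas for the autonomous-vehicle parameters of [1], namely $\theta_1=1$ s and $\theta_2=2$ s, with two equal demands. No simulation is involved. By Theorem 1, the capacity is $(2k+2)/(2k+3)$ vehicles per second.

| Overtaking limit $k$ | 0 | 1 | 2 | 4 | 9 | $\infty$ |
|---|---|---|---|---|---|---|
| Capacity (veh/h) | 2400 | 2880 | 3086 | 3273 | 3429 | 3600 |

For these parameters, $\alpha=1$ and $w(v)=\min(v,\kappa)$. Integration gives
$$F(\kappa)=1+\frac{2\kappa^2}{(2\kappa-1)\big((2\kappa-1)e^{2\kappa}+1\big)},\qquad \kappa>\tfrac12 .$$
The stability threshold is $\kappa=1/2$. With twice that overtaking limit, the optimal heavy-traffic delay is about 24% above the unconstrained optimum. With four times that limit, it is about 1.6% above.

## 5 Concluding remarks

For two directions, we determined the capacity and the optimal heavy-traffic delay under a limit on overtaking. A controller that continues the current direction whenever it may attains both, and information about future arrivals improves neither. For more directions, the capacity is governed by a switching rate asymptotic to $\gamma/(k+1)$.

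The results concern the point-queue model with constant cooldowns. They do not account for the speed losses seen in the simulations of [1]. For three or more directions, the exact capacity at finite $k\ge1$, a closed form for $\gamma$ at general demands, and the optimal delay remain open.
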